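\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\sa}{\mathtt{a}}
\newcommand{\sB}{\mathtt{b}}
\newcommand{\sC}{\mathtt{c}}

\begin{document}
\title{A Short Proof of the Homogeneous Equilibrium Characterization for
Participation Games with Upfront Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Participation Games with Upfront Commitment}
\institute{}
\maketitle

\begin{abstract}
In Zhang's blockchain participation game, users abstain, register, or commit
capacity before an independent random selection decides whether a threshold task
succeeds. Zhang determined all pure Nash equilibria for users with a common
selection probability. We give a shorter, self-contained proof of the whole
characterization, including its positive-cost criteria, size thresholds, and
degenerate cases. Given the number of other selected contributors, the gain from
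committing takes at most three values. Its two jumps yield one inequality that
governs all three kinds of coexistence, and three-action equilibria need no
calculation of their own. The same observation shortens the proof of Zhang's
cutoff theorem for unequal probabilities, which assumes registration dominance
(strict when the success threshold is one). We also derive the homogeneous
minimum-outlay schemes for full contribution from a single incentive constraint.
\end{abstract}

\section{Introduction}

A blockchain committee completes its task only if enough of the randomly chosen
members are ready to work. Chaidos et al.~\cite{ckm} modeled the resulting
incentives as participation games. In the variant of Zhang~\cite{zhang},
readiness is paid for before the draw, and a user may abstain ($\sa$), register
without preparing ($\sB$), or commit to contribute ($\sC$). Which combinations
of these actions can persist in equilibrium?

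The main result of~\cite{zhang}, stated there as Proposition~1 and
Theorems~1--3, answers this question for pure equilibria when all users are
selected with the same probability. Its proof conditions on a user's own
selection and obtains six constraints in binomial tails and masses. It then
treats $\sa\sC$, $\sB\sC$, and $\sa\sB\sC$ profiles by three separate
expansions of these quantities, two of which end in the same inequality.

We condition on the number of \emph{other} selected contributors. They either
fall short by at least two, leave the user pivotal, or succeed on their own. The
gain from committing is constant in each of these three cases, so the effect of
one more contributor can be read from two jumps.

\paragraph{Contributions.}
\emph{Equilibrium structure.} We reprove the homogeneous characterization from
the definition of the game (Section~\ref{sec:hom}). The two jumps replace all
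three expansions. A three-action equilibrium is an $\sa\sC$ equilibrium in which
some indifferent abstainers register, so one argument covers both types. It also
shows that one of the $\sa\sC$ conditions in~\cite{zhang} is redundant.

\emph{Cutoffs.} For unequal probabilities, Zhang's registration dominance says
exactly that the three values of the gain over abstention are nondecreasing.
Under this assumption, strict when the success threshold is one, the ordering of
abstainers below contributors becomes a monotonicity statement
(Section~\ref{sec:het}).

\emph{Reward design.} For equal probabilities, comparing commitment with the
better of the other two actions gives all minimum-outlay schemes supporting full
contribution (Section~\ref{sec:design}). The original proof of this theorem is
already short, and the saving here is small.

All of these theorems are due to Zhang; our contribution lies in the proofs,
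which use no result of~\cite{zhang}. Proofs not given in the text are in
Appendix~\ref{app}.

\paragraph{Related work.}
Pivotal reasoning in threshold public-good games goes back at least to Palfrey
and Rosenthal~\cite{pr}. Listing the gains from switching actions by the number
of other participants, and deducing the shape of the expected gain from the
differences of that list, is a known method. Pe\~na et al.~\cite{pln} develop it
for two-action multiplayer games, where the count is random because the
population mixes its actions. We apply it to a count that is random because of
selection, and vary the contributor set.

Chaidos et al.~\cite{ckm} bound the number of contributors by comparing entry
and exit constraints, and prove a cutoff theorem for their two-action game with
zero public value. Zhang~\cite{zhang} extends this approach to the present game,
in the only earlier proof of the characterization that we know. We keep that
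comparison, together with Zhang's notation, the use of the ratio of consecutive
binomial masses, and the observation that three-action coexistence forces
indifference between $\sa$ and $\sB$. Instances of our
identity~\eqref{eq:jump} are obtained in~\cite{zhang} by expansion, for example
as equation~(25) there.

\section{The Model}
\label{sec:model}

We recall the game of~\cite{zhang} and introduce the table on which the
argument rests. Appendix~\ref{app:model} proves Lemma~\ref{lem:gain}.

\paragraph{Users, strategies, and parameters.}
Each user in $N=\{1,\dots,n\}$ picks abstention $\sa$ at no cost, bare
registration $\sB$ at cost $\alpha$, or commitment $\sC$ at cost $\alpha+\beta$,
where $\alpha,\beta>0$. Let $A,B,C$ be the sets of users taking these actions.
We call the users in $C$ \emph{contributors} and write $\lambda:=|C|$ and
$C_{-i}:=C\setminus\{i\}$. A profile is named by the actions it uses; thus an
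$\sa\sC$ profile has $A,C\neq\emptyset$ and $B=\emptyset$.

\paragraph{Selection and success.}
User $i$ is selected if $X_i=1$, where the variables
$X_i\sim\mathrm{Bernoulli}(q_i)$, $0<q_i<1$, are independent of each other and
of the actions. For $S\subseteq N$ and any integer $j$, put
\[
X_S:=\sum_{i\in S}X_i,\qquad \Sigma(j,S):=\Pr[X_S=j],\qquad
P(j,S):=\Pr[X_S\geq j].
\]
The task succeeds if $X_C\geq k$, for a fixed $k\in\{1,\dots,n\}$.

\paragraph{Payoffs.}
Success brings $v\geq0$ to every user, a further $r_1\geq0$ to every user in
$B\cup C$, and a further $r_2\geq0$ to every selected contributor. Failure
brings nothing. The payoff $u_i$ is expected receipts minus cost. An
\emph{equilibrium} is a pure profile in which no user gains by changing action
alone; it is \emph{strict} if every such change causes a loss. If $\lambda<k$,
failure is certain, and every user in $B\cup C$ would rather abstain. Hence
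\emph{every equilibrium other than all-$\sa$ has $\lambda\geq k$}.

\paragraph{A three-valued gain.}
Let $R:=r_1+r_2+v$. If exactly $x$ other contributors are selected, a user with
selection probability $t$ has the following expected receipts.
\[
\begin{array}{c|@{\quad}c@{\qquad}c@{\qquad}c}
 & x\leq k-2 & x=k-1 & x\geq k\\ \hline
\sa & 0 & 0 & v\\
\sB & 0 & 0 & v+r_1\\
\sC & 0 & tR & v+r_1+tr_2
\end{array}
\]
For $y\in\{\sa,\sB\}$, let $g_y(t,x)$ be row $\sC$ minus row $y$. Its three
values are $0$, $tR$, and $\rho_y+tr_2$, where $\rho_\sa:=r_1$ and
$\rho_\sB:=0$. As $x$ grows, it rises by $tR$ and then drops by the possibly
negative amount
\[
\delta_y(t):=t(r_1+v)-\rho_y.
\]
Against a pool $S$ of other contributors, its mean is
\begin{equation}\label{eq:G}
G_y(t,S):=\mathbb E\,g_y(t,X_S)=tR\,\Sigma(k-1,S)+(\rho_y+tr_2)P(k,S).
\end{equation}
The extra costs of $\sC$ over $\sa$ and $\sB$ are $\kappa_\sa:=\alpha+\beta$
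and $\kappa_\sB:=\beta$.

\begin{lemma}[Gains and jumps]\label{lem:gain}
Let $y\in\{\sa,\sB\}$. A user $i$ facing the pool $S$ has
\begin{equation}\label{eq:compare}
u_i(\sC)-u_i(y)=G_y(q_i,S)-\kappa_y,\qquad
u_i(\sB)-u_i(\sa)=r_1P(k,S)-\alpha.
\end{equation}
For any $t\in(0,1)$, $S\subseteq N$, and $j\notin S$,
\begin{equation}\label{eq:jump}
G_y(t,S\cup\{j\})-G_y(t,S)
=q_j\big[tR\,\Sigma(k-2,S)-\delta_y(t)\,\Sigma(k-1,S)\big].
\end{equation}
\end{lemma}

The statements in~\cite{zhang} use
$\Lambda(S):=r_2P(k-1,S)+v\Sigma(k-1,S)$ and
$\Phi(S):=\Lambda(S)+r_1\Sigma(k-1,S)$. For $i\notin S$ we have
$P(k-1,S)=P(k,S)+\Sigma(k-1,S)$ and
$P(k,S\cup\{i\})=P(k,S)+q_i\Sigma(k-1,S)$, so \eqref{eq:G} translates into
\begin{equation}\label{eq:dict}
G_\sa(q_i,S)=q_i\Lambda(S)+r_1P(k,S\cup\{i\}),\qquad
G_\sB(q_i,S)=q_i\Phi(S).
\end{equation}

\section{Homogeneous Selection Probabilities}
\label{sec:hom}

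Throughout this section $q_i=q$ for all $i$. We replace pools by their sizes and
omit the argument $t=q$. In particular,
\[
\delta_\sa=qv-(1-q)r_1,\qquad \delta_\sB=q(r_1+v).
\]
Read through \eqref{eq:dict}, the three statements below give Proposition~1 and
Theorems~1--3 of~\cite{zhang}. Appendix~\ref{app:hom} proves them.

\subsection{Profiles with one action}

\begin{proposition}[One-action equilibria]\label{prop:single}
The only possible equilibrium with $\lambda<k$ is all-$\sa$; in particular,
all-$\sB$ is never one. All-$\sa$ is an equilibrium iff $k\geq2$ or
$\alpha+\beta\geq qR$. All-$\sC$ is an equilibrium iff
$\alpha+\beta\leq G_\sa(n-1)$ and $\beta\leq G_\sB(n-1)$. If $n\to\infty$ and
the other parameters stay fixed, these two bounds tend to $r_1+qr_2$ and $qr_2$.
\end{proposition}

\subsection{Profiles with several actions}

Every remaining equilibrium has $k\leq\lambda\leq n-1$. Contributors face a pool
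of size $\lambda-1$ and all other users face one of size $\lambda$. Define the
break-even registration cost and two possibly empty cost windows by
\[
\alpha_0:=r_1P(k,\lambda),\qquad
I_y:=\{z: G_y(\lambda)\leq z\leq G_y(\lambda-1)\}.
\]
Costs $(\alpha,\beta)$ \emph{support} a profile if they make it an equilibrium.

\begin{theorem}[Coexistence equilibria]\label{thm:main}
Let selection be homogeneous, and consider profiles with $\lambda$ contributors,
where $k\leq\lambda\leq n-1$.
\begin{enumerate}
\item[(i)] An $\sa\sC$ profile is an equilibrium iff $\alpha\geq\alpha_0$ and
$\alpha+\beta\in I_\sa$. These conditions imply $\beta\leq G_\sB(\lambda-1)$.
\item[(ii)] An $\sa\sB\sC$ profile is an equilibrium iff $\alpha=\alpha_0$ and
$\alpha+\beta\in I_\sa$. Given $\alpha=\alpha_0$, the second condition reads
\begin{equation}\label{eq:abc}
q\Phi(\lambda)\leq\beta\leq q\Lambda(\lambda-1).
\end{equation}
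\item[(iii)] A $\sB\sC$ profile is an equilibrium iff $\alpha\leq\alpha_0$,
$\beta\in I_\sB$, and $\alpha+\beta\leq G_\sa(\lambda-1)$.
\item[(iv)] The window $I_y$ is nonempty iff
$qR\,\Sigma(k-2,\lambda-1)\leq\delta_y\,\Sigma(k-1,\lambda-1)$, that is, iff
\begin{equation}\label{eq:window}
(k-1)(1-q)R\;\leq\;(\lambda-k+1)\,\delta_y.
\end{equation}
\item[(v)] Some positive costs support an $\sa\sC$ profile iff
$I_\sa\neq\emptyset$ and $\Lambda(\lambda-1)>0$. Some positive costs support an
$\sa\sB\sC$ profile iff $I_\sa\neq\emptyset$ and $r_1>0$.
\end{enumerate}
\end{theorem}

The inequality $\beta\leq G_\sB(\lambda-1)$ is listed as a separate condition
in~\cite[Theorem~1]{zhang}. Parts (i) and (ii) share a window, which explains
why these two types have the same size threshold.

\subsection{Size thresholds and boundary cases}

Condition \eqref{eq:window} is linear in $\lambda$. When $\delta_y>0$, it says
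that $\lambda$ is at least
\[
\lambda_{y\sC}:=k-1+(k-1)\frac{(1-q)R}{\delta_y}.
\]

\begin{corollary}[Explicit criteria]\label{cor:cases}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] For $k\geq2$, some positive costs support an $\sa\sC$ profile iff
$qv>(1-q)r_1$ and $\lambda\geq\lambda_{\sa\sC}$. For an $\sa\sB\sC$ profile, the
criterion is the same with $r_1>0$ added.
\item[(b)] For $k=1$, some positive costs support an $\sa\sC$ profile iff
$qv\geq(1-q)r_1$ and $\Lambda(\lambda-1)>0$; both hold if $qv>(1-q)r_1$. For an
$\sa\sB\sC$ profile, the criterion is $qv\geq(1-q)r_1>0$.
\item[(c)] For $k=1$, the window $I_\sB$ is nonempty. For $k\geq2$, it is
nonempty iff either $r_1+v>0$ and $\lambda\geq\lambda_{\sB\sC}$, or
$r_1=r_2=v=0$.
\item[(d)] With $\beta$ also fixed, some $\alpha>0$ supports an $\sa\sB\sC$
profile iff $r_1>0$ and \eqref{eq:abc} holds, and then only $\alpha_0$ does. At
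this cost all users in $A\cup B$ are indifferent between $\sa$ and $\sB$, so the
equilibrium is not strict. They prefer $\sa$ to $\sB$ at any larger $\alpha$,
and $\sB$ to $\sa$ at any smaller one.
\end{enumerate}
\end{corollary}

\begin{example}
Example~1 of~\cite{zhang} has $n=6$, $k=2$, $q=1/2$, $r_1=r_2=1$, $v=3$, and
$\lambda=4$. The three values of $g_\sa$ are $0,5/2,3/2$, so
$I_\sa=[53/32,54/32]$. Subtracting $\alpha_0=22/32$ recovers the three-action
range $\beta\in[31/32,1]$.
\end{example}

\section{Heterogeneous Selection Probabilities}
\label{sec:het}

The table also applies when the $q_i$ differ. Following~\cite{zhang}, the
population satisfies \emph{registration dominance} (RD) if
$(1-q_i)r_1\geq q_iv$ for all $i$, and \emph{strict RD} if all these
inequalities are strict. RD means $\delta_\sa(q_i)\leq0$, so that
$g_\sa(q_i,x)$ is nondecreasing in $x$. An abstainer faces a larger pool than a
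contributor does. If the abstainer were also at least as likely to be selected,
then commitment would be worth more to the abstainer than to the contributor.
Appendix~\ref{app:het} turns this into a proof of~\cite[Theorem~4]{zhang}, with
no separate treatment of ties.

\begin{theorem}[Selection-probability cutoff]\label{thm:cutoff}
Suppose that RD holds, strictly if $k=1$. Then $q_e<q_f$ whenever $e\in A$ and
$f\in C$ in an equilibrium. Thus every $\sa\sC$ equilibrium has
$C=\{i:q_i\geq\theta\}$ for some $\theta$, and $|C|\geq k$. An $\sa\sC$ profile
of this form is an equilibrium iff
\[
\alpha\geq r_1P(k,C),\qquad G_\sa(q_e,C)\leq\alpha+\beta,\qquad
G_y(q_f,C_{-f})\geq\kappa_y\quad(y=\sa,\sB),
\]
where $e$ maximizes $q_i$ over $A$ and $f$ minimizes $q_i$ over $C$.
\end{theorem}

\section{Optimal Reward Design}
\label{sec:design}

Return to $q_i=q$. At all-$\sC$, the protocol's expected outlay is $nm$, where
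\[
m:=r_1P(k,n)+qr_2P(k-1,n-1)
\]
is the expected payment to one user. Call $(r_1,r_2)\geq0$ \emph{feasible} if it
makes all-$\sC$ an equilibrium, and \emph{optimal} if it also minimizes outlay
among feasible schemes. Put $\Gamma:=\alpha+\beta-qv\,\Sigma(k-1,n-1)$ and
$z^+:=\max\{z,0\}$. The following is~\cite[Theorem~7]{zhang}.

\begin{theorem}[Minimum outlay]\label{thm:design}
Under homogeneous selection, the least feasible outlay is $n\Gamma^+$. If
$\Gamma\leq0$, the only optimal scheme is $(0,0)$. If $\Gamma>0$, the optimal
schemes are those with
\[
m=\Gamma,\qquad
0\leq r_1\leq\min\Big\{\frac{\alpha}{P(k,n-1)},\frac{\Gamma}{P(k,n)}\Big\},
\]
where $\alpha/0:=+\infty$. In either case exactly one optimal scheme has
$r_1=0$, and it has $r_2=\Gamma^+/(qP(k-1,n-1))$.
\end{theorem}

\begin{proof}
At all-$\sC$ a user earns $vP(k,n)+m-\alpha-\beta$. The better of $\sa$ and
$\sB$ earns $vP(k,n-1)+(r_1P(k,n-1)-\alpha)^+$. Feasibility is therefore the
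single inequality
\[
m\;\geq\;\Gamma+\big(r_1P(k,n-1)-\alpha\big)^+.
\]
If $\Gamma\leq0$, it holds at $(0,0)$, the only scheme with $m=0$. If
$\Gamma>0$, it forces $m\geq\Gamma$, and a scheme with $m=\Gamma$ satisfies it
iff $r_1P(k,n-1)\leq\alpha$. On the line $m=\Gamma$, the condition $r_2\geq0$ is
$r_1P(k,n)\leq\Gamma$. Both bounds admit $r_1=0$.\qed
\end{proof}

\section{Conclusion}

Under homogeneous selection, a cost window is nonempty exactly when one more
contributor does not raise the gain from committing. That gain has one rise and
one signed drop, and weighing them against each other gives every size threshold
in the characterization. Under registration dominance the gain over abstention
never drops, which is the reason for the cutoff. We have not revisited the
remaining results of~\cite{zhang}, such as those on heterogeneous bare
registration and on welfare.

\paragraph{Future work.}
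Both the table and \eqref{eq:jump} use independence. It would be useful to know
what survives when committees of a fixed size are sampled without replacement.

\appendix
\section{Deferred Proofs}
\label{app}

\subsection{Gains and jumps}
\label{app:model}

\begin{proof}[Lemma~\ref{lem:gain}]
Since $X_i$ is independent of $X_S$, averaging the table over $x=X_S$ and
subtracting costs gives \eqref{eq:compare}. Adding $j$ to the pool raises $x$ by
one with probability $q_j$, independently of $X_S$. Such a step changes $g_y$ by
$tR$ if $x=k-2$, by $-\delta_y(t)$ if $x=k-1$, and by zero otherwise. Taking
expectations gives \eqref{eq:jump}.\qed
\end{proof}

\subsection{Homogeneous selection}
\label{app:hom}

\begin{proof}[Proposition~\ref{prop:single}]
The first claim was shown in Section~\ref{sec:model}. At all-$\sa$, switching to
$\sB$ only loses $\alpha$. Switching to $\sC$ costs $\alpha+\beta$ and brings
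$g_\sa(q,0)$, which is $qR$ for $k=1$ and zero for $k\geq2$. The conditions for
all-$\sC$ are \eqref{eq:compare}. Finally, $P(k,n-1)\to1$ as $n\to\infty$, so
$G_y(n-1)$ tends to the last value $\rho_y+qr_2$ of $g_y$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
(i), (ii). By \eqref{eq:compare}, the presence of an abstainer requires
$\alpha\geq\alpha_0$, and that of a bare registrant requires
$\alpha\leq\alpha_0$. So assume $\alpha\geq\alpha_0$, with equality if
$B\neq\emptyset$. Then every noncontributor earns the payoff of $\sa$. Moreover,
no user prefers $\sB$ to $\sa$, because no user faces a pool larger than
$\lambda$. Only the comparison of $\sa$ with $\sC$ remains. Noncontributors need
$G_\sa(\lambda)\leq\alpha+\beta$ and contributors need
$\alpha+\beta\leq G_\sa(\lambda-1)$, which together say
$\alpha+\beta\in I_\sa$.

The last claim of (i) holds because in equilibrium a contributor does not prefer
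$\sB$. For \eqref{eq:abc}, note that by \eqref{eq:G} and \eqref{eq:dict} the
ends of $I_\sa$ are
\begin{equation}\label{eq:ends}
G_\sa(\lambda)=\alpha_0+q\Phi(\lambda),\qquad
G_\sa(\lambda-1)=\alpha_0+q\Lambda(\lambda-1).
\end{equation}

(iii). By \eqref{eq:compare}, the four inequalities rule out, in order, the
deviations $\sB\to\sa$, $\sB\to\sC$, $\sC\to\sB$, and $\sC\to\sa$. There are no
others.

(iv). The window is nonempty iff $G_y(\lambda)-G_y(\lambda-1)\leq0$, so the
first criterion is \eqref{eq:jump}. To get \eqref{eq:window}, divide by
$\Sigma(k-1,\lambda-1)>0$ and use the binomial ratio
\[
\frac{\Sigma(k-2,\lambda-1)}{\Sigma(k-1,\lambda-1)}
=\frac{k-1}{\lambda-k+1}\cdot\frac{1-q}{q},
\]
which also holds for $k=1$, when both sides vanish.

(v). Put $L:=q\Lambda(\lambda-1)$. Both types require $I_\sa\neq\emptyset$. In
addition, (i) and \eqref{eq:ends} give $L\geq\beta>0$, and (ii) gives
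$\alpha_0=\alpha>0$, hence $r_1>0$. Conversely, let $I_\sa\neq\emptyset$, so
that $\alpha_0+L\in I_\sa$. If $L>0$, the costs $(\alpha_0+L/2,\,L/2)$, also
used in~\cite{zhang}, are positive and satisfy (i). The costs $(\alpha_0,L)$
satisfy (ii), and they are positive if $r_1>0$: in that case $\alpha_0>0$, while
\eqref{eq:window} gives $\delta_\sa\geq0$, so $v>0$ and
$L\geq qv\,\Sigma(k-1,\lambda-1)>0$.\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:cases}]
Condition \eqref{eq:window} fails if $\delta_y<0$. If $\delta_y=0$, it holds iff
$k=1$ or $R=0$. If $\delta_y>0$, it holds iff $\lambda\geq\lambda_{y\sC}$, which
is automatic for $k=1$. This gives (c), since $\delta_\sB=q(r_1+v)\geq0$. With
Theorem~\ref{thm:main}(v) it gives (a) and (b), since $\delta_\sa>0$ implies
$v>0$ and hence $\Lambda(\lambda-1)>0$, whereas $R=0$ implies
$\Lambda(\lambda-1)=r_1=0$. Part (d) follows from Theorem~\ref{thm:main}(ii),
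because $\alpha_0>0$ iff $r_1>0$, and every noncontributor has
$u_i(\sB)-u_i(\sa)=\alpha_0-\alpha$.\qed
\end{proof}

\subsection{Heterogeneous selection}
\label{app:het}

\begin{proof}[Theorem~\ref{thm:cutoff}]
Suppose an equilibrium has $e\in A$ and $f\in C$ with $q_e\geq q_f$. Then
$|C|\geq k$, and $R>0$ since $f$ is willing to pay a positive cost. We obtain
the contradiction
\[
\alpha+\beta\;\geq\;G_\sa(q_e,C)\;\geq\;G_\sa(q_f,C)
\;>\;G_\sa(q_f,C_{-f})\;\geq\;\alpha+\beta.
\]
The outer inequalities are \eqref{eq:compare}, and the second holds because
$g_\sa$ is nondecreasing in $t$. The third is \eqref{eq:jump} with $t=q_f$,
$j=f$, and $S=C_{-f}$. By RD, the terms $q_fR\,\Sigma(k-2,S)$ and
$-\delta_\sa(q_f)\Sigma(k-1,S)$ are both nonnegative. Since $|S|\geq k-1$, the
first is positive for $k\geq2$; by strict RD, the second is positive for $k=1$.
This proves the ordering, and $\theta:=\min_{i\in C}q_i$ is a cutoff.

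Now take $e$ and $f$ as in the last claim of the theorem. Its conditions are
necessary by \eqref{eq:compare}. They deter all deviations by abstainers, who
face the same pool, because $G_\sa$ is nondecreasing in $t$. For contributors we
use the pairwise comparison from~\cite[Lemma~4]{zhang}, which we rederive. Let
$h\in C_{-f}$ and $S:=C\setminus\{f,h\}$. Apply \eqref{eq:jump} to
$C_{-h}=S\cup\{f\}$ and to $C_{-f}=S\cup\{h\}$. The terms in $\Sigma(k-2,S)$
cancel, and $q_f\delta_y(q_h)-q_h\delta_y(q_f)=(q_h-q_f)\rho_y$. With
\eqref{eq:G}, this gives
\[
G_y(q_h,C_{-h})-G_y(q_f,C_{-f})
=(q_h-q_f)\big[(R-\rho_y)\Sigma(k-1,S)+r_2P(k,S)\big].
\]
The right side is nonnegative, so every contributor inherits both constraints
from $f$.\qed
\end{proof}

\end{document}
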